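# THE DIMENSIONS IN WHICH THE WEAK LAW OF THE LOGARITHM IMPLIES JIANG'S ASYMPTOTIC DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

Let $L_n$ be the largest absolute off-diagonal entry of the sample correlation matrix of an $n\times p_n$ array of i.i.d. nondegenerate random variables with finite variance. For $p_n\asymp n$, Li, Qi, and Rosalsky [7] proved that the weak law $(n/\log p_n)^{1/2}L_n\stackrel{\mathbb P}{\to}2$ is equivalent to Jiang's type I extreme value limit. We determine the dimensions for which this remains true. If $p_n\uparrow\infty$ and $\log p_n=o(n)$, the equivalence holds for every such distribution if and only if

$$\textbf{(1)}\quad \sup_n\frac{p_{2n}}{p_n}<\infty\qquad\text{and}\qquad\textbf{(2)}\quad\liminf_{n\to\infty}\frac{p_n}{p_{\lceil\sqrt{n\log p_n}\rceil}\sqrt{\log p_n}}>0 .$$

Thus it holds for every power of $n$, but it fails for every power of $\log n$ and for every superpolynomial sequence. For $p_n=\lceil(\log n)^{c\log\log\log n}\rceil$ it holds exactly when $c>1/\log 4$.

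**1. Introduction and the main result.** Let $\{X,X_{k,i};\ k\ge1,i\ge1\}$ be i.i.d. nondegenerate random variables, and put $X_i=X_{1,i}$. Denote by $\hat\rho^{(n)}_{i,j}$ the Pearson correlation of the $i$th and $j$th columns of $(X_{k,i})_{k\le n,\,i\le p_n}$, with the value $0$ if one of the two columns is constant. We study
$$L_n=\max_{1\le i<j\le p_n}\big|\hat\rho^{(n)}_{i,j}\big|$$
under the standing assumption that the integers $p_n\ge2$ satisfy

$$p_n\text{ is nondecreasing},\qquad p_n\to\infty,\qquad \log p_n=o(n).\tag{1.1}$$

Two limit theorems describe $L_n$. The first is the *weak law of the logarithm*,

$$\Big(\frac n{\log p_n}\Big)^{1/2}L_n\stackrel{\mathbb P}{\to}2 .\tag{1.2}$$

The second, which implies the first, is *Jiang's asymptotic distribution*: with $a_n=4\log p_n-\log\log p_n$,

$$\lim_{n\to\infty}\mathbb P(nL_n^2-a_n\le t)=\exp\Big\{-\frac1{\sqrt{8\pi}}e^{-t/2}\Big\},\qquad-\infty<t<\infty.\tag{1.3}$$

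Jiang [5] proved (1.3) when $n/p_n\to\gamma\in(0,\infty)$ and $X$ has a moment of order greater than 30. Zhou [10] weakened the moment assumption. Liu, Lin, and Shao [8] showed that, for $p_n\asymp n^\alpha$, it suffices that $n^{1+2\alpha}\mathbb P(|X_1X_2|\ge\sqrt{n\log n})\to0$.

For $p_n\asymp n$, Li, Liu, and Rosalsky [6] found that the converse implication (1.2) ⇒ (1.3) is also true, provided that $\mathbb E|X|^{2+\delta}<\infty$ for some $\delta>0$. They conjectured that it can fail when only $\mathbb EX^2<\infty$ is assumed. Li, Qi, and Rosalsky [7] refuted the conjecture, again for $p_n\asymp n$.

Much larger dimensions were treated by Cai and Jiang [2, 3] and by Shao and Zhou [9]. Shao and Zhou identified the exponential moment needed for (1.2) to hold for all sequences with $\log p_n=o(n^\beta)$. The results of [3] and [9] also show that the centering $a_n$ may need a correction once $\log p_n$ reaches $n^{1/2}$ for normal entries, or $n^{1/3}$ for skewed entries.

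We ask *for which sequences $\{p_n\}$ the weak law implies Jiang's asymptotic distribution*. The results just quoted might suggest that it does so whenever $\log p_n=o(n^{1/3})$. The true range is much smaller, and it has a lower boundary as well as an upper one. It is described by the conditions

$$\sup_{n\ge1}\frac{p_{2n}}{p_n}<\infty,\tag{1.4}$$

$$\liminf_{n\to\infty}\frac{p_n}{p_{\lceil b_n\rceil}\sqrt{\log p_n}}>0,\qquad\text{where } b_n=\sqrt{n\log p_n}.\tag{1.5}$$

THEOREM 1.1. *Assume (1.1).*

(i) *Suppose that (1.4) and (1.5) hold. If $X$ is nondegenerate and $\mathbb EX^2<\infty$, then (1.2), (1.3), and the following two statements are equivalent:*

$$\lim_{n\to\infty}n\,\mathbb P\Big(\max_{1\le i<j\le p_n}|X_iX_j|>b_n\Big)=0,\tag{1.6}$$

$$\lim_{n\to\infty}\mathbb P\Big(\Big(\frac n{\log p_n}\Big)^{1/2}L_n>K\Big)=0\quad\text{for some }K<\infty.\tag{1.7}$$

(ii) *Suppose that (1.4) or (1.5) fails. Then there is a symmetric $X$ with $\mathbb EX^2=1$ for which (1.2) holds and (1.3) does not. If $\log p_n=o(\sqrt n)$, then $X$ can be chosen so that, moreover,*

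$$\limsup_{n\to\infty}\mathbb P(nL_n^2-a_n>t)\ge\frac1{40}\quad\text{for every }t.\tag{1.8}$$

The failure conjectured in [6] therefore does occur, and it occurs precisely in the dimensions covered by (ii). By (1.8), the sequence $nL_n^2-a_n$ need not even be tight.

COROLLARY 1.1. *Consider the assertion that (1.2) implies (1.3) for every nondegenerate $X$ with $\mathbb EX^2<\infty$. Let $\alpha,c>0$, and let $p_n$ be given for large $n$ by one of the formulas below.*

(a) *The assertion is true for $p_n=\lceil n^\alpha\rceil$ and false for $p_n=\lceil(\log n)^\alpha\rceil$.*

(b) *For $p_n=\lceil\exp\{(\log n)^\alpha\}\rceil$ it is true if and only if $\alpha\le1$.*

(c) *For $p_n=\lceil(\log n)^{c\log\log\log n}\rceil$ it is true if and only if $c>1/\log4$.*

PROOF. Parts (a) and (b) follow by substitution in (1.4) and (1.5). In (c), condition (1.4) holds. With $v=\log\log n$, the logarithm of the ratio in (1.5) equals
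$$\big(c\log2-\tfrac12\big)\log v-\tfrac12\log\log v+O(1),$$
which is bounded below exactly when $c>1/\log4$. □

The two conditions exclude two different mechanisms. If (1.4) fails, two rare outliers in one row can create a correlation that competes with the Gaussian maximum without overtaking it to first order. If (1.5) fails, a single outlier can dominate its column. The correlations involving that column then behave like individual entries of the array rather than like sums.

Section 2 contains seven lemmas, and Sections 3 and 4 prove the two parts of the theorem. Several ideas come from earlier work. Condition (1.6) is modelled on the criterion of [6]. Tail bounds were extracted from the size of $L_n$ by isolating one row in [7] and [9]. Poisson approximation of $L_n$ goes back to [5], and the two levels of truncation in Section 3 follow [8]. Pairwise independence of correlations was exploited, for spherical columns, in [3].

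**2. Preliminary lemmas.** We write $p=p_n$ and $\ell=\ell_n=\log p_n$, and "w.h.p." means with probability tending to one. Put
$$S_{i,j}=\sum_{k=1}^nX_{k,i}X_{k,j},\qquad V_i^2=\sum_{k=1}^nX_{k,i}^2,\qquad T_n=\sqrt{\frac n\ell}\,L_n,\qquad \tilde T_n=\sqrt{\frac n\ell}\,\max_{i<j\le p}\frac{|S_{i,j}|}{V_iV_j}.$$
Condition (1.4) yields a constant $C$ such that

$$p_n\le C(n/m)^Cp_m\quad\text{for }m\le n;\qquad\text{in particular, }\ell_n=O(\log n).\tag{2.1}$$

The first lemma is a form of Feller's theorem [4]. Here $\overline\Phi$ is the standard normal tail.

LEMMA 2.1. *There are absolute constants $c,C>0$ with the following property. Let $\xi_1,\dots,\xi_n$ be independent and centered, let $s^2=\sum_k\mathbb E\xi_k^2>0$, and suppose that $|\xi_k|\le\omega s$ for all $k$. Then*
$$\Big|\log\frac{\mathbb P(\sum_k\xi_k>xs)}{\overline\Phi(x)}\Big|\le C\omega x^3\qquad\text{for }1\le x\le c/\omega .$$

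For the next two lemmas, let $\phi_n(x)=\min\{|x|,\sqrt n\}$.

LEMMA 2.2. *Let $\mathbb EX=0$ and $\mathbb EX^2=1$. If (1.7) holds with some $K\ge1$, then, with $C_0=6K$,*

$$n\,\mathbb P\Big(\max_{i<j\le p}\phi_n(X_i)\phi_n(X_j)>C_0b_n\Big)\to0.\tag{2.2}$$

PROOF. Let $E_k$ be the event that $\phi_n(X_{k,i})\phi_n(X_{k,j})>6Kb_n$ for some $i<j\le p$, and let $(I,J)$ be the first such pair. Let $F_k\subseteq E_k$ be the event that, in addition,
$$\sum_{m\ne k}X_{m,i}^2\le2n,\quad\Big|\sum_{m\ne k}X_{m,i}\Big|\le b_n\quad(i=I,J),\qquad\Big|\sum_{m\ne k}X_{m,I}X_{m,J}\Big|\le b_n .$$
The rows are independent and $b_n/\sqrt n\to\infty$. Hence $\mathbb P(F_k)=(1-o(1))\pi$, where $\pi=\mathbb P(E_1)$.

On $F_k$, the numbers $u=|X_{k,I}|$ and $v=|X_{k,J}|$ satisfy $u,v\ge1$ and $uv>6b_n$. For large $n$, the numerator of $\hat\rho^{(n)}_{I,J}$ therefore has modulus at least
$$uv-b_n-\frac{(u+b_n)(v+b_n)}n\ge\frac{uv}2 .$$
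The denominator is at most $\sqrt{(u^2+2n)(v^2+2n)}$. It follows that $|\hat\rho^{(n)}_{I,J}|\ge\phi_n(u)\phi_n(v)/(6n)$, and so $T_n>K$.

We may assume that $\pi>0$. Apply Bonferroni's inequality to the first $r=\min\{n,\lceil1/(2\pi)\rceil\}$ rows:
$$\mathbb P(T_n>K)\ge(1-o(1))r\pi-\binom r2\pi^2\ge\Big(\frac34-o(1)\Big)\min\Big\{n\pi,\frac12\Big\}.$$
Thus $n\pi\to0$. □

LEMMA 2.3. *Assume (1.4) and (1.5), and let $X$ be any random variable satisfying (2.2) for some $C_0>0$. Then, for all $\epsilon,A>0$,*

$$np\,\mathbb P(|X|>\epsilon\sqrt n)\to0,\tag{2.3}$$

$$n\,\mathbb P\Big(\max_{i<j\le p}|X_iX_j|>\epsilon b_n\Big)\to0,\tag{2.4}$$

$$\mathbb EX^2\log^A(2+|X|)<\infty.\tag{2.5}$$

*These conclusions also hold for every affine function of $X$.*

PROOF. Let $g_n=\mathbb P(|X|>\sqrt{C_0b_n})$. Since $C_0b_n<n$ eventually, (2.2) shows that a binomial$(p,g_n)$ variable is at least 2 with probability $o(1/n)$. Hence $pg_n\to0$ and $np^2g_n^2\to0$. By (1.5),
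$$g_n=o\Big(\frac{\sqrt\ell}{b_np_n}\Big)=o\Big(\frac1{b_np_{\lceil b_n\rceil}}\Big).$$
Given a large $m$, take the largest $n$ with $C_0b_n\le\epsilon^2m$. By (2.1), $b_n\asymp m$ and $p_{\lceil b_n\rceil}\asymp p_m$. This proves (2.3).

By (2.3), we may replace $\phi_n(x)$ by $|x|$ in (2.2). Let $m=\lfloor\delta n\rfloor$, where $\delta=\min\{1,(\epsilon/C_0)^2\}$, so that $C_0b_m\le\epsilon b_n$. By (2.1), the set $\{1,\dots,p_n\}$ splits into $O(1)$ blocks of size at most $p_m/2$. Every pair of indices lies in a union of two blocks, so the left side of (2.4) is
$$O(1)\,m\,\mathbb P\Big(\max_{i<j\le p_m}|X_iX_j|>C_0b_m\Big)\to0 .$$

Next, (1.5) implies that $p_{n^2}/p_n\to\infty$. Iterating gives $p_n/(\log n)^A\to\infty$ for every $A$. By (2.3), $\mathbb P(|X|>x)=O(x^{-2}(\log x)^{-A})$ for every $A$, and (2.5) follows.

All three conclusions are clearly preserved by scaling, and (2.3) and (2.5) are preserved by translation. For (2.4), use (2.3), the relation $\sqrt n=o(b_n)$, and the inequality
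$$|(X_i+c)(X_j+c)|\le|X_iX_j|+2|c|\sqrt n+c^2,$$
which is valid when $|X_i|,|X_j|\le\sqrt n$. □

The remaining lemmas concern symmetric laws with no atom at zero. For such a law we write $X_{k,i}=\varepsilon_{k,i}R_{k,i}$, where $R_{k,i}=|X_{k,i}|$ and the $\varepsilon_{k,i}$ are independent random signs, independent of the moduli.

LEMMA 2.4. *There are constants $\delta_n\to0$ such that, for every symmetric law with no atom at zero,*
$$\mathbb P\big(|T_n-\tilde T_n|>\delta_n(1+\tilde T_n)\big)\le2/p$$
*for all $n$ beyond an index that does not depend on the law.*

PROOF. Let $t_i=V_i^{-1}\sum_kX_{k,i}$. Given the moduli, Hoeffding's inequality shows that $\max_i|t_i|\le2\sqrt\ell$ with probability at least $1-2/p$. Now use $\ell=o(n)$ and the identity
$$\hat\rho^{(n)}_{i,j}=\frac{S_{i,j}/(V_iV_j)-t_it_j/n}{\sqrt{(1-t_i^2/n)(1-t_j^2/n)}}.\qquad\square$$

LEMMA 2.5. *Fix $B,u,v>0$ and $\kappa>u^2/(2v)$. Regard the moduli as deterministic, and let $\mathcal E$ be a set of at least $p^\kappa$ pairs $i<j$ such that*

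$$\sum_{k=1}^nR_{k,i}^2R_{k,j}^2I\{R_{k,i}\le B,\ R_{k,j}\le B\}\ge vn,\qquad(i,j)\in\mathcal E.\tag{2.6}$$

*Suppose either that $z=0$, or that $z>B^2$ and each pair in $\mathcal E$ has a row with $R_{k,i}R_{k,j}=z$. Then*
$$\mathbb P\Big(\max_{\mathcal E}|S_{i,j}|\ge z+ub_n\Big)\to1,$$
*uniformly in the moduli, $\mathcal E$, and $z$.*

PROOF. Write $S_{i,j}=S'+S''$, where $S'$ is the sum over the rows counted in (2.6). The two sums are independent, and $\mathbb P(S''\ge z)\ge1/4$ by symmetry. Apply Lemma 2.1 to $S'$ with $x=u\sqrt{\ell/v}$ and $\omega=B^2/\sqrt{vn}$. Since $\omega x\to0$,
$$\mathbb P(S_{i,j}\ge z+ub_n)\ge p^{-u^2/(2v)-o(1)}.$$
For two distinct pairs, the sign vectors $(\varepsilon_{k,i}\varepsilon_{k,j})_{k\le n}$ are independent, even if the pairs share an index. The events above are thus pairwise independent, and the sum of their probabilities tends to infinity. Chebyshev's inequality completes the proof. □

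LEMMA 2.6. *If $X$ is symmetric, has no atom at zero, and $\mathbb EX^2=1$, then $\mathbb P(T_n<2-\epsilon)\to0$ for every $\epsilon>0$.*

PROOF. Given $v\in(0,1)$, choose $B$ with $(\mathbb EX^2I\{|X|\le B\})^2>v$. Since $\ell=o(n)$, Hoeffding's inequality shows that w.h.p. (2.6) holds for all pairs. By the weak law of large numbers and Markov's inequality, w.h.p. at least half of the columns satisfy $V_i^2\le n/v$. Apply Lemma 2.5 to the pairs of these columns, with $z=0$ and $u=2v$. We obtain $\tilde T_n\ge2v^2$ w.h.p. Now use Lemma 2.4 and let $v\uparrow1$. □

The last lemma reduces Theorem 1.1(ii) to the perturbation of one bounded law. Call a law *simple* if it is symmetric and is supported by finitely many nonzero points. Put $\Delta(\nu,\nu')=\int(1+x^2)\,d|\nu-\nu'|$.

LEMMA 2.7. *Suppose that for every simple law $\nu$ of variance one and every $\gamma\in(0,10^{-6})$ there are simple laws $\nu^N$, indexed by an infinite set of integers $N$, with the following properties as $N\to\infty$. Here $\mathbb P_N$ refers to entries with law $\nu^N$.*

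(a) $\Delta(\nu^N,\nu)\to0$.

(b) *$\mathbb P_N(T_n>2+4\gamma)\to0$ for every choice of $n=n(N)\to\infty$.*

(c) *There are $\gamma'>0$ and $n'=n'(N)\to\infty$ such that $\liminf\mathbb P_N(T_{n'}>2+\gamma')\ge1/30$.*

*Then some symmetric $X$ with $\mathbb EX^2=1$ satisfies both (1.2) and (1.8).*

PROOF. By scale invariance, the hypothesis applies to simple laws of any variance. Fix $\gamma_j\downarrow0$ in $(0,10^{-6})$. Let $\nu_0$ be the Rademacher law and $n_0=1$.

Given $\nu_{j-1}$ and $n_{j-1}$, apply the hypothesis to $\nu_{j-1}$ and $\gamma_j$. By (b), there is an $m_j>n_{j-1}$ such that, for all large $N$,
$$\sup_{n\ge m_j}\mathbb P_N(T_n>2+4\gamma_j)\le1/j .$$
Indeed, if there were no such $m_j$, a diagonal choice of $n(N)$ would contradict (b). By (a) and (c), we can take $N$ so large that $\nu_j=\nu^N$ and $n_j=n'(N)$ also satisfy
$$n_j\ge m_j,\qquad\mathbb P_N\big(n_jL_{n_j}^2-a_{n_j}>j\big)\ge\frac1{40},\qquad\Delta(\nu_j,\nu_{j-1})\le\frac{2^{-j}}{m_jp_{m_j}}.$$

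The laws $\nu_j$ converge in the metric $\Delta$ to a symmetric law $\nu_\infty$ with finite variance and no atom at zero. For $n\le m_{j+1}$, the distributions of the $n\times p_n$ array under $\nu_j$ and under $\nu_\infty$ differ by at most $2^{-j}$ in total variation. Under $\nu_\infty$, therefore, (1.8) holds and
$$\mathbb P(T_n>2+4\gamma_j)\le1/j+2^{-j}\qquad\text{for }m_j\le n\le m_{j+1}.$$
Rescale $\nu_\infty$ to have variance one. Lemma 2.6 supplies the other half of (1.2). □

**3. Proof of Theorem 1.1(i).** The implications (1.3) ⇒ (1.2) ⇒ (1.7) are immediate. The statistic $L_n$ is invariant under nonconstant affine maps of $X$, and by Lemma 2.3 so is (1.6). We may thus assume that $\mathbb EX=0$ and $\mathbb EX^2=1$. Lemmas 2.2 and 2.3 give (1.7) ⇒ (1.6).

It remains to prove (1.6) ⇒ (1.3). Assume (1.6), so that (2.3)–(2.5) hold, and set $\tau=\sqrt n/\ell^2$. The moment condition (2.5) is inherited by $X_1X_2$. Since $\ell=O(\log n)$, we have, for every $A$,

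$$\mathbb EX^2I\{|X|>\tau\}+\mathbb E(X_1X_2)^2I\{|X_1X_2|>\tau\}=O(\ell^{-A}).\tag{3.1}$$

Call row $k$ *exceptional* for the pair $(i,j)$ if one of $|X_{k,i}|$, $|X_{k,j}|$, $|X_{k,i}X_{k,j}|$ exceeds $\tau$. Let $m=\lfloor n/\ell^5\rfloor$, so that $\sqrt m\le b_m\le\tau$ for large $n$. Apply (2.3) at the index $m$, and apply (2.4) at the index $m$ to $\lfloor p_m/2\rfloor$ disjoint pairs. This shows that a given row is exceptional for a given pair with probability $o(1/(mp_m))$. By (2.1),

$$n\,\mathbb P\big(\text{row 1 is exceptional for }(1,2)\big)\le p^{-1+o(1)}.\tag{3.2}$$

Define
$$U_{i,j}=\sum_{k=1}^nX_{k,i}X_{k,j}I\{|X_{k,i}X_{k,j}|\le\tau\},\qquad U'_{i,j}=\sum_{k=1}^nX_{k,i}X_{k,j}I\{|X_{k,i}X_{k,j}|\le b_n/10\}.$$
By (3.1), for every $A$,

$$\mathbb EU_{1,2}=O(\sqrt n\,\ell^{-A}),\qquad\operatorname{Var}U_{1,2}=n\big(1+O(\ell^{-A})\big).\tag{3.3}$$

*Step 1: the truncated maximum.* Fix $t$, and let $y=\sqrt{a_n+t}\sim2\sqrt\ell$. By (3.3) and Lemma 2.1, in which $\omega=O(\ell^{-2})$,
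$$\pi_1:=\mathbb P(|U_{1,2}|>y\sqrt n)\sim2\overline\Phi(y),\qquad\text{so that}\qquad\binom p2\pi_1\to\frac{e^{-t/2}}{\sqrt{8\pi}} .$$
The sums $U_{1,2}\pm U_{1,3}$ have mean $o(\sqrt n)$, variance $(2+o(1))n$, and summands bounded by $2\tau$. Bernstein's inequality gives
$$\pi_2:=\mathbb P\big(\min\{|U_{1,2}|,|U_{1,3}|\}>y\sqrt n\big)\le\sum_\pm\mathbb P\big(|U_{1,2}\pm U_{1,3}|>2y\sqrt n\big)\le p^{-4+o(1)}.$$
Each $U_{i,j}$ is independent of the family of sums indexed by pairs disjoint from $\{i,j\}$. The Chen–Stein bound [1, Theorem 1] therefore reads
$$\Big|\mathbb P\Big(\max_{i<j}|U_{i,j}|\le y\sqrt n\Big)-e^{-\binom p2\pi_1}\Big|\le p^3(\pi_1^2+\pi_2)\to0 .$$
Hence $\max_{i<j}U_{i,j}^2/n-a_n$ has the limit law in (1.3). In particular, $\max_{i<j}|U_{i,j}|/b_n\stackrel{\mathbb P}{\to}2$.

*Step 2: pairs with an exceptional row.* Let $Z$ be a summand of $U_{1,2}$, and let $\zeta$ be a summand of either $U_{1,2}$ or $U'_{1,2}$. For $\lambda=\pm2\sqrt{\ell/n}$,
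$$\mathbb Ee^{\lambda\zeta}\le\mathbb Ee^{\lambda Z}+p^{1/5}\,\mathbb P(|X_1X_2|>\tau).$$
Since $\lambda\tau\to0$, (3.2) and (3.3) give $n\log\mathbb Ee^{\lambda\zeta}\le(2+o(1))\ell$. A sum of $n-1$ independent copies of $\zeta$ thus exceeds $1.8b_n$ in modulus with probability at most $p^{-1.6+o(1)}$.

A single summand is at most $b_n/10$ in modulus. We take a union bound over the pair and the exceptional row. By (3.2), the resulting probability is at most $p^{2-1-1.6+o(1)}\to0$. Hence, w.h.p.,

$$\max\{|U_{i,j}|,|U'_{i,j}|\}\le1.9\,b_n\quad\text{for every pair with an exceptional row.}\tag{3.4}$$

*Step 3: sample means and variances.* Let $Q_i=\sum_kX_{k,i}^2I\{|X_{k,i}|\le\tau\}$. Its summands are bounded by $\tau^2$ and have variance at most $\tau^2$. Bernstein's inequality gives
$$\mathbb P\big(|Q_i-\mathbb EQ_i|>n\ell^{-5/4}\big)\le2\exp(-\ell^{3/2}/3).$$
Together with (3.1), this shows that w.h.p. $\max_i|Q_i/n-1|\le2\ell^{-5/4}$.

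By (2.3), w.h.p. all entries of the array are at most $\sqrt n$ in modulus. Also $n|\mathbb EXI\{|X|\le\sqrt n\}|\le\sqrt n$. Another application of Bernstein's inequality yields $\max_i|\sum_kX_{k,i}|\le5\sqrt n\,\ell$ w.h.p. Centering the columns at their sample means therefore changes each $S_{i,j}$ and each $V_i^2$ by $O(\ell^2)$.

*Step 4: conclusion.* By (2.4), w.h.p. $S_{i,j}=U'_{i,j}$ for all pairs. Since $V_i^2\ge Q_i$, Step 3 and (3.4) show that w.h.p. $n|\hat\rho^{(n)}_{i,j}|\le1.95\,b_n$ for every pair with an exceptional row. Every other pair has $S_{i,j}=U_{i,j}$, $V_i^2=Q_i$, and $V_j^2=Q_j$. For those pairs, uniformly,
$$n\hat\rho^{(n)}_{i,j}=\big(U_{i,j}+O(\ell^2)\big)\big(1+O(\ell^{-5/4})\big).$$
By Step 1 and (3.4), w.h.p. both $\max|U_{i,j}|$ and $L_n$ are attained at pairs of the second kind. Thus, w.h.p.,
$$nL_n^2-\max_{i<j}U_{i,j}^2/n=O\big(\ell^{-1/4}+\ell^{5/2}n^{-1/2}\big)=o(1).$$
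Step 1 now gives (1.3). □

**4. Proof of Theorem 1.1(ii).** Suppose first that $\ell_n\ne o(\sqrt n)$, and take $X$ standard normal. Cai and Jiang [3, Theorem 1] proved that, when $\ell_n=o(n)$, the variables $G_n=-n\log(1-L_n^2)-a_n$ converge to the law on the right side of (1.3). This implies (1.2). However,
$$nL_n^2-a_n\le G_n-\tfrac12nL_n^4=G_n-(8+o_{\mathbb P}(1))\,\ell_n^2/n,$$
so (1.3) fails.

From now on we assume that $\ell_n=o(\sqrt n)$, and we verify the hypothesis of Lemma 2.7. Fix $\gamma\in(0,10^{-6})$ and a variable $Y$ with a simple law, $\mathbb EY^2=1$, and $|Y|\le B$. Write $P=p_N$ and $\Lambda=\log P$. All limits are taken as $N\to\infty$, and by Lemma 2.4 we may work with $\tilde T_n$ in place of $T_n$.

In both constructions below, an entry equals $\pm x$ with a small probability $q$, and it is then called an *outlier*. Put $z=x^2$, and let $d_i$ be the number of outliers in column $i$. A row is *double* for $(i,j)$ if it has outliers in both columns. An entry is drawn from the law of $Y$ with probability tending to one. Hoeffding's inequality, applied to those entries, shows that w.h.p.

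$$V_i^2\ge(1-o(1))n+zd_i\qquad\text{for all }i\le p.\tag{4.1}$$

We shall repeatedly use the following case of Chernoff's bound. If $\zeta$ is symmetric and $\zeta_1,\zeta_2,\dots$ are independent copies of it, then, for $\lambda=2\sqrt{\ell/n}$,

$$\mathbb Ee^{\lambda\zeta}\le1+\Big(\frac12+o(1)\Big)\lambda^2\quad\Longrightarrow\quad\mathbb P\Big(\Big|\sum_{k=1}^n\zeta_k\Big|>(2+\gamma)b_n\Big)=o(p^{-2}).\tag{4.2}$$

We also use the inequality $\cosh t-1\le t^2e^{|t|}$.

**Case I: (1.4) fails.** Put $\delta=\gamma/3$. We claim that there is a sequence of integers $N\to\infty$ along which

$$\ell_n\le\Lambda\sqrt{n/N}\quad\text{for all }n\ge N,\qquad\text{and}\qquad p_{\lfloor N/(1+\delta)^2\rfloor}/P\to0.\tag{4.3}$$

Since (1.4) fails, $p_{N'}/p_{\lfloor N'/(1+\delta)\rfloor}\to\infty$ along some sequence $N'\to\infty$. Let $N$ maximize $\ell_n/\sqrt n$ over $n\ge N'$. This gives the first property. If $N\le(1+\delta)N'$, the second follows by monotonicity. Otherwise $\lfloor N/(1+\delta)\rfloor\ge N'$, and maximality gives $\ell_{\lfloor N/(1+\delta)\rfloor}\le\Lambda/\sqrt{1+\delta}$. This again implies the second property.

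Let $s=6^4$, and define
$$z=(2+\gamma)b_N,\qquad h_n=(2+\gamma)b_n-z,\qquad q^{-2}=\max_{N\le n\le sN}np_n^2\exp\Big(-\frac{h_n^2}{2n}\Big).$$
Let $\nu^N$ be the law of a variable that equals $\pm\sqrt z$ with probability $q/2$ each and is otherwise distributed as $Y$. Since $h_N=0$,

$$NP^2q^2\le1,\qquad qz\le3\sqrt\Lambda/P.\tag{4.4}$$

This proves (a).

*Proof of (b).* Write $S_{i,j}=S^*_{i,j}+H_{i,j}+H_{j,i}$, where $H_{i,j}$ is the sum over the rows that have an outlier in column $i$ but not in column $j$.

We first dispose of $H_{i,j}$. Fix $\epsilon>0$. The binomial bound $\mathbb P(d_i\ge t)\le(enq/t)^t$ gives

$$\mathbb P(d_i\ge t)\le(eqz/\epsilon)^t\qquad\text{for }t\ge\epsilon n/z.\tag{4.5}$$

Since $qz\to0$, w.h.p. $d_i\le\epsilon\max\{\ell,n/z\}$ for all $i$. Applying Hoeffding's inequality given the moduli, we also have, w.h.p. for all $i\neq j$,
$$|H_{i,j}|\le Bx\min\{d_i,\ 3\sqrt{d_i\ell}\}.$$
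Use the first bound if $d_i\le\epsilon\ell$ and the second if $zd_i\le\epsilon n$. In either case, (4.1) gives $|H_{i,j}|\le4B\sqrt{\epsilon\ell}\,V_i$. As $\epsilon$ is arbitrary, these sums contribute $o_{\mathbb P}(1)$ to $\tilde T_n$.

By (4.1), it now suffices to show that $\max|S^*_{i,j}|\le(2+3\gamma)b_n$ w.h.p. A summand $\zeta$ of $S^*_{i,j}$ satisfies

$$\mathbb Ee^{\lambda\zeta}\le1+\Big(\frac12+o(1)\Big)\lambda^2+q^2(\cosh\lambda z-1)\qquad\text{when }\lambda\to0.\tag{4.6}$$

If the double rows are omitted from the sum, the last term disappears. Thus (4.2) handles all pairs that have no double row. The probability that some other pair violates the bound is at most

$$np^2q^2\,\mathbb P\Big(\Big|\sum_{k=1}^{n-1}\zeta_k\Big|>(2+3\gamma)b_n-z\Big).\tag{4.7}$$

After passing to a subsequence, we are in one of four situations.

1. *$n\le N$ and $p/P\to0$.* Then $np^2q^2\to0$ by (4.4), so (4.7) tends to zero.

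2. *$n\le N$ and $p/P$ is bounded away from zero.* Then $\ell\sim\Lambda$, and (4.3) gives $n>N/(1+\delta)^2$. Hence $z\le(2+2\gamma)b_n$ eventually. By (4.4), $np^2q^2\le1$ and $\mathbb E\zeta^2\le2$. Chebyshev's inequality bounds (4.7) by $2/(\gamma^2\ell)$.

3. *$N<n\le sN$.* Write $h=h_n$. The definition of $q$ gives $np^2q^2\le e^{h^2/(2n)}$. Take $\lambda=(h+\gamma b_n)/n$. Since $h+z=(2+\gamma)b_n$ and $\ell\le36\Lambda$,
$$\log(nq^2e^{\lambda z})\le-2\ell+\frac{(2+\gamma)^2b_n^2-z^2}{2n}+\frac{\gamma b_nz}n\le5\gamma\ell-\frac{2\Lambda}s\to-\infty .$$
By (4.6) and Chernoff's bound, (4.7) is at most
$$2\exp\Big\{\frac{h^2}{2n}-\lambda(h+2\gamma b_n)+\frac{n\lambda^2}2+o(\ell)\Big\}\le2e^{-\gamma^2\ell+o(\ell)}\to0 .$$

4. *$n>sN$.* For $\lambda=2\sqrt{\ell/n}$, (4.3) gives $\lambda z\le6\Lambda(N/n)^{1/4}\le\Lambda$. By (4.4), the last term of (4.6) is at most $9\lambda^2\Lambda/P=o(\lambda^2)$. So (4.2) applies to the whole of $S^*_{i,j}$.

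This proves (b).

*Proof of (c).* Let $n=n'(N)$ attain the maximum that defines $q$, and put $w=np^2q^2=e^{h_n^2/(2n)}\ge1$. Let $\mathcal E$ be the set of pairs that have a double row. Since $nq^2\to0$, we have $\mathbb E|\mathcal E|\sim w/2$. Only pairs with a common index are dependent, so
$$\operatorname{Var}|\mathcal E|\le\mathbb E|\mathcal E|+p^3(nq^3+n^2q^4)=\mathbb E|\mathcal E|+o(w^2).$$
By the Paley–Zygmund inequality, $\mathbb P(|\mathcal E|\ge w/5)\ge1/13$ for large $N$.

Apply (4.5) with $t=\epsilon n/z$. We have $eqz/\epsilon\le P^{-1/2}$ eventually, $t\to\infty$, and $p\le P^{36}$. Hence w.h.p. $zd_i\le\epsilon n$ for all $i$. Together with Hoeffding's inequality, this shows that w.h.p. $V_i^2=(1+o(1))n$ for all $i$. Similarly, for each fixed $v<1$, w.h.p. (2.6) holds for all pairs.

Restrict $N$ to a subsequence along which $h_n/b_n\to u_0$. Then
$$z/b_n\to2+\gamma-u_0,\qquad w=p^{u_0^2/2+o(1)}.$$
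Condition on moduli that have all the properties just listed.

If $u_0\le\gamma/2$, choose any pair in $\mathcal E$. Reversing the sign of one outlier in its double row changes $S_{i,j}$ by $\pm2z$. Hence $|S_{i,j}|\ge z$ with conditional probability at least $1/2$. If $u_0>\gamma/2$, apply Lemma 2.5 with $u=u_0-\gamma/2$ and $v$ close to 1.

In both cases, $\tilde T_n\ge2+\gamma/2-o(1)$ with probability at least $1/26-o(1)$. This proves (c) with $\gamma'=\gamma/3$.

**Case II: (1.4) holds and (1.5) fails.** There is a sequence $m\to\infty$ such that, with $N=\lceil b_m\rceil$,

$$\frac{p_m}{P\sqrt{\ell_m}}\to0.\tag{4.8}$$

We may assume that the values of $N$ are distinct. Since $N\le m$ eventually, (4.8) implies $\ell_m\sim\Lambda$. Put
$$M=1/\gamma,\qquad z=x^2=MN,\qquad q=\frac1{NP},\qquad y=(2+\gamma)\sqrt\Lambda,\qquad\sigma=1+\gamma/2 .$$
Let $W$ equal $\pm y$ with probability $1/(2P)$ each and otherwise be distributed as $Y$. Let $\nu^N$ be the law of a variable that equals $\pm x$ with probability $q/2$ each and is otherwise distributed as $W$. Since $qz=M/P$ and $y^2/P\to0$, (a) holds.

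For all real $t$ we have $|t|y-\Lambda\le\sigma^2t^2$. Therefore

$$\mathbb Ee^{tW}\le e^{B|t|}+P^{-1}e^{|t|y}\le C_Be^{\sigma^2t^2},\qquad C_B=1+e^{B^2/4}.\tag{4.9}$$

So $W$ is sub-Gaussian uniformly in $N$. If $W'$ is an independent copy of $W$, it follows that $\mathbb Ee^{c|WW'|}$ is bounded for some $c>0$. Since $\mathbb EW^2\to1$,

$$\mathbb Ee^{\lambda WW'}=1+\Big(\frac12+o(1)\Big)\lambda^2\qquad\text{when }\lambda\to0.\tag{4.10}$$

*Proof of (b).* Let $C_1=288M$ and $C_2=64M^2$. We may again pass to subsequences.

Suppose first that $n\le C_1N$. By (2.1), $npq=O(1)$. Thus w.h.p. there are at most $\ell$ outliers. Two of them share a row or a column with probability at most $n(pq)^2+p(nq)^2\to0$. Condition on a configuration of at most $\ell$ outliers in distinct rows and columns.

By (4.10) and (4.2), w.h.p. $|S_{i,j}|\le(2+\gamma)b_n$ for all pairs with $d_i=d_j=0$. There are at most $p\ell$ other pairs. For such a pair, put $d=d_i+d_j\in\{1,2\}$ and $D=n+dz$. Then $S_{i,j}$ is the sum of $d$ copies of $xW$ and $n-d$ copies of $WW'$, all independent. By (4.9) and (4.10),
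$$\mathbb Ee^{\lambda S_{i,j}}\le C_B^2e^{\sigma^2\lambda^2D}\qquad\text{for }\lambda=(1+\gamma)\sigma^{-2}\sqrt{\ell/D}.$$
Consequently,
$$\mathbb P\big(|S_{i,j}|>(2+2\gamma)\sqrt{D\ell}\big)\le2C_B^2\,p^{-(1+\gamma)^2/\sigma^2}=o\Big(\frac1{p\ell}\Big).$$
By (4.1), $V_i^2V_j^2\ge(1-o(1))nD$. Hence $\tilde T_n\le2+3\gamma$ w.h.p.

Now suppose that $n>C_1N$, and let $\lambda=2\sqrt{\ell/n}$. It follows from (2.1) that, for each fixed $c\ge1$ and all large $r$,

$$\frac{\ell_n}n\le\frac{2\ell_r}{cr}\qquad\text{whenever }n\ge cr.\tag{4.11}$$

Taking $r=N$ and $c=C_1$ gives $\lambda x\le\sqrt\Lambda/6$, and so $\lambda xy\le\Lambda/2$. In the expectation $\mathbb E\cosh(\lambda X_1X_2)-1$, the event that exactly one factor is an outlier therefore contributes at most
$$2q\lambda^2z\,e^{\lambda xy}\,\mathbb EW^2=O(\lambda^2P^{-1/2}).$$
The event that both factors are outliers contributes at most $\lambda^2M^2P^{-2}e^{\lambda z}$.

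If $n\ge C_2m$, then (4.11) with $r=m$ gives $\lambda z\le N\sqrt{\ell_m/(8m)}\le\Lambda$. The second contribution is then $o(\lambda^2)$ as well. If $n<C_2m$, then (2.1) and (4.8) give
$$np^2q^2=O\Big(\frac{mp_m^2}{N^2P^2}\Big)=O\Big(\frac{p_m^2}{\ell_mP^2}\Big)\to0 .$$
In that case, w.h.p. no pair has a double row, and we may replace products of two outliers by zero.

In both cases, (4.10) and (4.2) give $\max|S_{i,j}|\le(2+\gamma)b_n$ w.h.p. Together with (4.1), this proves (b).

*Proof of (c).* Take $n'=N$. A given row contains both an outlier and an entry of modulus $y$ with probability at least $(1-e^{-1}-o(1))/N$. For large $N$, some row therefore does so with probability greater than $0.4$. Choose the first such row. Let $i$ and $j$ be the columns of its first outlier and of its first entry of modulus $y$, respectively.

As above, w.h.p. no column has two outliers. Also, the expected number of choices of a row and two columns of the kind just described, for which the second column contains an outlier, is at most
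$$NP^2\cdot qP^{-1}\cdot Nq=1/P .$$
We may thus assume that $d_i=1$ and $d_j=0$.

Since $W^2=O(\log N)$, Hoeffding's inequality shows that w.h.p. the squares of the non-outliers in every column sum to at most $(1+o(1))N$. Hence
$$V_i^2\le(M+1+o(1))N,\qquad V_j^2\le(1+o(1))N .$$
Given the moduli, reversing the sign of the outlier shows that $|S_{i,j}|\ge xy$ with probability at least $1/2$. So, with probability at least $0.2-o(1)$,
$$\tilde T_N\ge(1-o(1))\sqrt{\frac N\Lambda}\,\frac{xy}{N\sqrt{M+1}}=(1-o(1))\frac{2+\gamma}{\sqrt{1+\gamma}} .$$
The last fraction exceeds 2, which proves (c).

In both cases Lemma 2.7 applies, and the proof of Theorem 1.1 is complete. □
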